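\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\wh}{\widehat}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{cov}

\title{SIMPLE-RC without Local Laws:\\
A Short Proof of the Spiked Eigenvector Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SIMPLE-RC test of Fan, Fan, Lv and Yang (2022) decides whether a group of
nodes in a large network have similar membership profiles. Its theory rests on
an $\ell_\infty$ expansion of the spiked eigenvectors of a sparse adjacency
matrix with weak signals and diverging rank. The original proof passes through
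three local laws, fluctuation averaging, cumulant expansions and contour
integrals. In this paper we prove the same expansion, with the same remainder
and under weaker assumptions, in about two pages. The only probabilistic
inputs are Bernstein's inequality and the standard bound on the spectral norm
of the noise. The main step is an induction that controls all powers of the
noise matrix at a constant cost per power. It needs neither an enumeration of
walks nor leave-one-out eigenvectors. We also derive the chi-square limit of
the pair test and the Gumbel limit of the group test.
\end{abstract}

\noindent\emph{MSC subject classifications:} Primary 62F03; secondary 60B20.\\
\emph{Keywords:} Network inference, SIMPLE-RC, entrywise eigenvector expansion,
weak signals, Neumann series.

\section{Introduction}

The latent structure of a large network is commonly read from the leading
eigenvectors of its adjacency matrix. Inference about particular nodes then
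requires the distribution of particular eigenvector entries. Fan, Fan, Han and
Lv \cite{SIMPLE} used this idea to test whether two nodes have the same
membership profile. Fan, Fan, Lv and Yang \cite{RC} extended it to a growing
group of nodes, by pairing the nodes at random and taking the largest of the
pairwise statistics. Their procedure, SIMPLE-RC, allows polylogarithmic
degrees, weak signals and a diverging number of communities.

The result that \cite{RC} identifies as its key theorem, and on which its
tests are built, is Theorem 13 there. For an adjacency matrix $X=H+W$ with
low-rank signal $H$ and noise $W$, it states that
\[
\wh v_k\approx v_k+Wv_k/d_k
\]
in every coordinate, with an explicit remainder and with polynomially small
failure probability. Here $(d_k,v_k)$ is an eigenpair of $H$ and $\wh v_k$ is
the corresponding eigenvector of $X$. The ratio $|d_k|/\|W\|$ may be as small
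as $\log\log n$, and this is the source of the difficulty. One would like to
expand $\wh v_k$ in powers of $W/d_k$, but any estimate that loses a logarithm
for each factor of $W$ makes the series useless. The authors of \cite{RC}
therefore set the series aside and develop local laws for the resolvent of $W$.

In this paper we show that the series suffices. For a fixed unit vector $u$
and noise normalized to have norm of order one, we prove that with high
probability
\[
\|W^ru\|_\infty\le C^r\Big(\|u\|_\infty+\sqrt{(\log n)/n}\Big)
\qquad\text{for all }r\ge1 .
\]
The proof cuts a walk at its last visit to its starting node. The rest of the
walk is governed by a matrix of the same kind as $W$, independent of that
node's row. Bernstein's inequality and induction on $r$ complete the argument.
The eigenvector expansion then follows from the eigenvalue equation by
elementary linear algebra.

We obtain Theorem 13 of \cite{RC} in full. The degree parameter need only be at
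least $(\log n)^2$, instead of much larger than $(\log n)^8$, and no
assumption on the rank is needed. We also give complete proofs of the two basic
statistical consequences, Theorems 1 and 2 of \cite{RC}. For these, a random
number of retained eigenvectors is taken to be independent of the data. The
original proof uses such independence too, and we show that it cannot simply be
dropped. We do not reprove the local laws, or the further results of \cite{RC}
on group power, estimated covariances and degree-corrected statistics.

Section \ref{sec:model} describes the model. Section \ref{sec:results} states
the expansion and its consequences for testing. Section \ref{sec:road} explains
the method and its relation to earlier work. The Supplementary Material
contains all proofs.

\section{Model setting}\label{sec:model}

Let $X$ be the adjacency matrix of a random graph on $[n]=\{1,\dots,n\}$ with
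independent edges, with or without self loops. The edge probabilities are the
entries $h_{ij}\in[0,1]$ of a symmetric matrix $H$ of rank $K$. Write
\[
X=H+W,\qquad H=VDV^T,
\]
where $V=(v_1,\dots,v_K)$ has orthonormal columns and $D=\diag(d_1,\dots,d_K)$
with $|d_1|\ge\dots\ge|d_K|>0$. Set $d_{K+1}=0$. The entries of $W$ on and
above the diagonal are independent and bounded by one in absolute value. The
off-diagonal entries are centered. If loops are excluded, then
$W_{ii}=-h_{ii}$. Let $\wh d_k$ be the eigenvalues of $X$ in decreasing order
of magnitude, with unit eigenvectors $\wh v_k$ oriented so that
$\wh v_k^Tv_k\ge0$ for $k\le K$.

A parameter $\theta>0$ measures the edge density. We put
\[
q=\sqrt{n\theta},\qquad \beta_k=|d_k|/q,\qquad \mu=\sqrt n\,\|V\|_{\max}\ge1 .
\]
Thus $q$ is the noise level and $\beta_k$ is the signal-to-noise ratio of the
$k$th spike.

For the tests we use the mixed membership model
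\begin{equation}\label{MM}
H=\theta\,\Pi P\Pi^T .
\end{equation}
The rows of $\Pi$ are the membership probability vectors
$\pi_1,\dots,\pi_n\in\R^K$, and $P$ is a symmetric $K\times K$ matrix with
eigenvalues $\lambda_1(P)\ge\dots\ge\lambda_K(P)$. For a given set $\cM$ of $m$
nodes, the hypotheses of \cite{RC} are
\[
H_0:\ \max_{i,j\in\cM}\|\pi_i-\pi_j\|\le c_{1n},\qquad
H_a:\ \max_{i,j\in\cM}\lambda_{\min}^{1/2}\{(\pi_i,\pi_j)^T(\pi_i,\pi_j)\}>c_{2n}.
\]

We close with notation. The Euclidean and spectral norms are denoted by
$\|\cdot\|$, the largest absolute entry of a matrix by $\|\cdot\|_{\max}$, and
$\|\xi\|_{L^p}=(\E|\xi|^p)^{1/p}$. The standard basis vectors are $e_i$, and
$u(i)$ is the $i$th coordinate of $u$. The $i$th row of $V$, written as a
column, is $V(i)$. The matrices $V_{K_0}$, $\wh V_{K_0}$ and $D_{K_0}$ are
formed from the first $K_0$ eigenvectors or eigenvalues. We write $a\lesssim b$
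for $a=O(b)$ and $a\ll b$ for $a=o(b)$. As in \cite{RC}, ``$\xi\lesssim a$ with
high probability (w.h.p.)'' means that for every $A>0$ there is a constant
$C_A$ such that $\P(\xi>C_Aa)\le n^{-A}$ for large $n$.

\section{Eigenvector expansion and network inference}\label{sec:results}

\subsection{Spiked eigenvectors}

Let $1\le K_0\le K$ be the number of eigenvectors under study. Both $K_0$ and
$K$ may grow with $n$.

\begin{condition}\label{c1}
There are constants $\sigma,\epsilon_0>0$ for which the following hold.
\begin{itemize}
\item[(i)] (Sparsity) $q\ge\log n$, $\theta\le\sigma^2$, and
$\E W_{ij}^2\le\sigma^2\theta$ for $i\ne j$.
\item[(ii)] (Spikes) $\beta_{K_0}\to\infty$.
\item[(iii)] (Eigengap) $|d_k|\ge(1+\epsilon_0)|d_{k+1}|$ for $1\le k\le K_0$.
\end{itemize}
\end{condition}

\begin{theorem}\label{thm:main}
Assume Condition \ref{c1}, and let $t_1,\dots,t_{K_0}$ be any real numbers with
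$\max_k|t_k-d_k|=O(q)$. Then w.h.p., simultaneously for $1\le k\le K_0$,
\begin{equation}\label{main}
\Big\|\wh v_k-v_k-\frac{Wv_k}{t_k}\Big\|_\infty\lesssim
\frac1{\beta_k^2}\sqrt{\frac{\log n}{n}}
+\Big(\frac{\sqrt K}{\beta_k}+\frac{K\log n}{q}\Big)
\Big(\frac{\|V\|_{\max}}{\beta_k}+\frac1{\beta_k^2}\sqrt{\frac{\log n}{n}}\Big).
\end{equation}
\end{theorem}

This contains Theorem 13 of \cite{RC}. That theorem is written for $X/q$, so
its $|d_k|$ is our $\beta_k$, and its remainder is exactly the right side of
\eqref{main}. It assumes $q\gg(\log n)^4$, $\beta_k\ge\log\log n$ and
$K\log n\ll q\beta_k$, along with the same variance bound and eigengap. Its
condition on the mean matrix implies $\theta=O(1)$. Finally, it uses one
particular $t_k$, defined through a quadratic vector equation. We check in
Section \ref{sec:tk} that this choice is covered. For applications one can take
$t_k=d_k$.

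\subsection{Testing a pair of nodes}

For $i\ne j$ let $S_{ij}=\cov\{V_{K_0}^TW(e_i-e_j)\}$. The statistic of
\cite{SIMPLE,RC} is
\[
T_{ij}=\big\|S_{ij}^{-1/2}D_{K_0}[\wh V_{K_0}(i)-\wh V_{K_0}(j)]\big\|^2 .
\]
The matrix denoted by $\Sigma_{i,j}$ in \cite{RC} is
$D_{K_0}^{-1}S_{ij}D_{K_0}^{-1}$.

\begin{condition}\label{c2}
Model \eqref{MM} holds with $P$ positive definite, and $K_0=O(1)$. For a
constant $\epsilon_2>0$ and all distinct $i,j\in\cM$, the eigenvalues of
$S_{ij}/\theta$ lie in $[\epsilon_2,\epsilon_2^{-1}]$.
\end{condition}

The remaining assumptions on the signal and the rank can be expressed through
one quantity,
\[
\Delta_n=\frac{\sqrt{\log n}}{\beta_{K_0}}+\frac{\mu\sqrt K}{\beta_{K_0}}
+\frac{\mu K\log n}{q}.
\]
The growth conditions on $d_{K_0}$ and $K$ in Theorem 1 of \cite{RC} say
precisely that $\Delta_n\to0$. Those in its Theorem 2 say that
$\Delta_n\sqrt{\log n}\to0$.

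\begin{theorem}\label{thm:pair}
Let $\cM=\{i,j\}$. Assume Conditions \ref{c1} and \ref{c2} and $\Delta_n\to0$.
\begin{itemize}
\item[(i)] Under $H_0$ with $c_{1n}\ll[d_1\lambda_1(P)]^{-1/2}$,
\[
\sup_{x}\big|\P(T_{ij}\le x)-\P(\chi^2_{K_0}\le x)\big|\to0 .
\]
\item[(ii)] Suppose that
$\|D_{K_0}[V_{K_0}(i)-V_{K_0}(j)]\|\ge c\|D[V(i)-V(j)]\|$ for a constant $c>0$.
Under $H_a$ with $c_{2n}\gg[d_K\lambda_K(P)]^{-1/2}$, we have
$T_{ij}\to\infty$ in probability.
\end{itemize}
\end{theorem}

\subsection{Testing a group of nodes}

Let $m$ be even, and let $\cP$ be a random partition of $\cM$ into pairs, drawn
independently of $X$. The SIMPLE-RC statistic and its centering are
\[
T=\max_{\{i,j\}\in\cP}T_{ij},\qquad
b_m=2\log\frac m2+(K_0-2)\log\log\frac m2-2\log\Gamma\Big(\frac{K_0}2\Big).
\]

\begin{theorem}\label{thm:group}
Assume Conditions \ref{c1} and \ref{c2}, $\Delta_n\sqrt{\log n}\to0$, and
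$1\ll m\ll\sqrt\theta/\|V_{K_0}\|_{\max}$. Under $H_0$ with
$c_{1n}\ll[d_1\lambda_1(P)\log n]^{-1/2}$,
\[
\sup_x\Big|\P\Big(\frac{T-b_m}2\le x\Big)-\exp(-e^{-x})\Big|\to0 .
\]
\end{theorem}

Theorem 2 of \cite{RC} also assumes
$\max_{k\le K_0}\sum_{l\in\cM}v_k(l)^2\ll(\log n)^{-2}$. This is not needed.

\begin{remark}\label{rem}
In \cite{RC}, $K_0$ may be random, with the hypotheses holding almost surely.
If $K_0$ is independent of $(X,\cP)$, then Theorems \ref{thm:pair} and
\ref{thm:group} hold conditionally on $K_0$, and the unconditional versions
follow by bounded convergence. The reduction to deterministic $K_0$ in
\cite[Section C.2]{RC} likewise appeals to independence. Some such restriction
is necessary: Section \ref{sec:K0} shows that both null limits can fail for a
$K_0$ that depends arbitrarily on the data. Theorem \ref{thm:main} is
unaffected, since it holds for all $k$ at once.
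\end{remark}

\section{Roadmap of proofs and related works}\label{sec:road}

Divide $X$, $H$ and $W$ by $q$. The noise then belongs to the following class.
Given $q$ and $\sigma$, call a symmetric $n\times n$ random matrix $W$
\emph{admissible} if its entries on and above the diagonal are independent and
\[
|W_{ij}|\le 1/q\ \text{ for all }i,j,\qquad
\E W_{ij}=0\ \text{ and }\ \E W_{ij}^2\le\sigma^2/n\ \text{ for }i\ne j .
\]
Setting a row and the corresponding column to zero preserves admissibility. The
next estimate takes the place of all the local laws.

\begin{proposition}\label{prop}
Let $n\ge3$ and $q\ge\log n$. There is a constant $B$, depending only on
$\sigma$, with the following property. For every admissible $W$, deterministic
unit vector $u$ and $A\ge1$, with probability at least $1-2n^{-A}$,
\[
\|W^ru\|_\infty\le\big(e^AB\max\{1,\|W\|\}\big)^r
\Big(\|u\|_\infty+\sqrt{\frac{\log n}{n}}\Big)\qquad\text{for all }r\ge1 .
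\]
\end{proposition}

To use it, write the eigenvalue equation as
$(I-W/\wh d_k)\wh v_k=H\wh v_k/\wh d_k$. The right side equals $Va$ for some
$a\in\R^K$, so
\begin{equation}\label{series}
\wh v_k=\sum_{r\ge0}\wh d_k^{\,-r}\,W^rVa .
\end{equation}
Proposition \ref{prop} bounds every entry of every $W^rV$. The dependence of
$\wh d_k$ and $a$ on $W$ is therefore harmless. It remains only to show that
$a$ is close to $e_k$, and this follows from the eigengap.

By comparison, the proof in \cite{RC} first establishes an entrywise local law
from the stability of a quadratic vector equation. It then proves an averaged
law by fluctuation averaging, and an anisotropic law by a cumulant expansion of
order $\log n$. Two refinements of the last law, an eigenvalue expansion and
two contour integrals lead to \eqref{main}. Local laws remain the main tool in
the later papers \cite{GL,LWW}. They give information that we do not seek, such
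as the bias caused by a variance profile when eigengaps are small \cite{LWW}.

The series \eqref{series} is classical. It is used for entrywise analysis in
\cite{EKYY,EBW,CTP}, and a related series is used in \cite{ATE}. The estimates
for $W^ru$ in \cite{EKYY,EBW} come from counting terms in high moments. They
lose a power of $\log n$ for each factor of $W$, which Theorem \ref{thm:main}
cannot afford. The closest statements to Proposition \ref{prop} that we know
are the semi-isotropic bounds of Tran and Vu \cite[Lemma 4.2]{TV} for
rectangular matrices, which are also proved by a moment computation.

Deleting a row to gain independence is the basis of leave-one-out analysis
\cite{Zhong,AFWZ,Lei,Xie,BFH,TC}. In that method one builds an auxiliary
eigenvector or iterate for each deleted row, compares it with the original, and
closes a system of inequalities between the two. The arguments nearest to ours
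are the induction along iterates of Zhong \cite{Zhong} and the repeated
deletion of rows of Bhardwaj and Vu \cite{BV}. Our walk identity
\eqref{lastexit} is the familiar last-exit decomposition. It is the power
series form of a Schur complement identity that \cite{RC} also combines with
Bernstein's inequality, in the proof of its Proposition 1, after the local laws
are available.

What we add is to run the induction over the whole admissible class, in the
norm $L^{\log n}$. The induction hypothesis then applies directly to the matrix
with a deleted row, so the difference between the two systems never has to be
estimated. In this norm a maximum over $n$ coordinates costs only a factor $e$.
The step from the expansion to the null limits follows the plan of \cite{RC}.
We shorten it by resampling the edges inside $\cM$ instead of deleting them,
which leaves the covariance matrices unchanged.

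\newpage
\appendix
\begin{center}\Large\bfseries
Supplementary Material to ``SIMPLE-RC without Local Laws''
\end{center}

\noindent Sections \ref{sec:pfmain} and \ref{sec:pfprop} together prove Theorem
\ref{thm:main}, using only the facts (F1) and (F2) below. The other sections
concern the tests and the comparison with the statements in \cite{RC}.

\section{Proofs of Theorems \ref{thm:main}--\ref{thm:group}}

\subsection{Technical preparations}

We use three standard results, in which $c_0$ is an absolute constant.

\medskip\noindent
\textbf{(F1) Bernstein's inequality.} Let $\xi_j$ be independent and centered,
with $|\xi_j|\le b$ and $\sum_j\E\xi_j^2\le s^2$. Then
$\P(|\sum_j\xi_j|>s\sqrt{2x}+bx)\le2e^{-x}$ for $x>0$
\cite[Theorem 2.10]{BLM}. Integrating the tail gives
\[
\Big\|\sum_j\xi_j\Big\|_{L^p}\le c_0\,(s\sqrt p+bp),\qquad p\ge1 .
\]

\noindent
\textbf{(F2) Spectral norm} \cite[Corollary 3.12 and Remark 3.13]{BvH}. Let $Y$
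be a symmetric $n\times n$ matrix with independent centered entries on and
above the diagonal. If $|Y_{ij}|\le b$ and $\max_i\sum_j\E Y_{ij}^2\le s^2$,
then
\[
\P(\|Y\|>c_0s+x)\le n\exp\{-x^2/(c_0b^2)\},\qquad x\ge0 .
\]

\noindent
\textbf{(F3) Berry--Esseen theorem} \cite[Theorem 1.1]{Raic}. Let
$Z=\sum_j\xi_j$ be a sum of independent centered vectors in $\R^k$ with
$\cov(Z)=I$, and let $G\sim N(0,I_k)$. For every measurable convex set $E$,
\[
|\P(Z\in E)-\P(G\in E)|\le c_0k^{1/4}\sum_j\E\|\xi_j\|^3 .
\]
If $\|\xi_j\|\le b$ for all $j$, the last sum is at most $kb$.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}

Divide $X$, $H$, $W$, their eigenvalues and the $t_k$ by $q$. Then $W$ is
admissible, $|d_k|=\beta_k$ and $|t_k-d_k|=O(1)$. Put
$\rho=\|V\|_{\max}+\sqrt{(\log n)/n}$. For each $A>0$ there is a constant
$L\ge1$ such that, for large $n$ and with probability at least $1-n^{-A}$,
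\begin{equation}\label{event}
\|W\|\le L,\qquad \|V^TWV\|_{\max}\le\frac{L\log n}q,\qquad
\|W^rV\|_{\max}\le L^r\rho\quad\text{for all } r\ge1 .
\end{equation}
Indeed, the diagonal part of $W$ has norm at most $1/q$, so in the first two
bounds only the off-diagonal part matters. The first bound is then (F2) with
$x=1$. For the second, the off-diagonal contribution to $v_j^TWv_k$ has the
form $\sum_{i<l}c_{il}W_{il}$ with $\sum_{i<l} c_{il}^2\le2$. By (F1) it is
w.h.p.\ $O(\sqrt{(\log n)/n}+(\log n)/q)$, and $q\le\sigma\sqrt n$. The third
bound is Proposition \ref{prop} for the columns of $V$. The union bounds cost
at most a factor $K^2\le n^2$.

The rest of the proof is deterministic. Assume \eqref{event}, fix $k\le K_0$,
and drop the index $k$ from $d,\wh d,v,\wh v,t,\beta$. Set
\[
\eta=\frac{\sqrt K}\beta+\frac{K\log n}q\ \ge\ \frac1\beta .
\]

\emph{Step 1: the coefficient vector.} Weyl's inequality for singular values
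gives $\big||\wh d|-\beta\big|\le L$. By the eigengap and $\beta\to\infty$,
every eigenvalue of $H$ on $v^\perp$ is therefore at distance $\gtrsim\beta$
from $\wh d$. The equation
\begin{equation}\label{eig}
(\wh d I-H)\wh v=W\wh v
\end{equation}
shows that the projection of $\wh v$ on $v^\perp$ has norm $O(1/\beta)$. Since
$v^T\wh v\ge0$,
\[
\tfrac12\|\wh v-v\|^2=1-v^T\wh v\le1-(v^T\wh v)^2\lesssim\beta^{-2}.
\]
Let $g=V^TW\wh v$. By \eqref{eig}, $g(j)=(\wh d-d_j)\,v_j^T\wh v$. The case
$j=k$ gives $|\wh d-d|\le2L$ for large $n$. Moreover, by \eqref{event},
\[
\|g\|_1\le\|V^TWv\|_1+\sqrt K\,\|W\|\,\|\wh v-v\|\lesssim\eta .
\]
Define $a=V^T\wh v-g/\wh d$. Then $a(j)=d_jv_j^T\wh v/\wh d$, that is,
$Va=H\wh v/\wh d$, and
\begin{equation}\label{coef}
\|a-e_k\|_1\le(1-v^T\wh v)+\sum_{j\ne k}\frac{|g(j)|}{|\wh d-d_j|}
+\frac{\|g\|_1}{|\wh d|}\lesssim\frac\eta\beta .
\end{equation}

\emph{Step 2: summing the series.} Equation \eqref{eig} reads
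$(I-W/\wh d)\wh v=Va$. For large $n$ we have $|\wh d|\ge2L$, so
\eqref{series} holds. Substituting $Va=v+V(a-e_k)$ gives
\[
\wh v-v-\frac{Wv}t
=V(a-e_k)+\sum_{r\ge1}\frac{W^rV(a-e_k)}{\wh d^{\,r}}
+\sum_{r\ge2}\frac{W^rv}{\wh d^{\,r}}+\Big(\frac1{\wh d}-\frac1t\Big)Wv .
\]
Apply $\|Yx\|_\infty\le\|Y\|_{\max}\|x\|_1$, together with \eqref{event},
\eqref{coef} and $|\wh d-t|=O(1)$. The four terms have $\ell_\infty$ norms at
most a constant times
\[
\frac{\eta\|V\|_{\max}}\beta,\qquad\frac{\eta\rho}{\beta^2},\qquad
\frac\rho{\beta^2},\qquad\frac\rho{\beta^2},
\]
respectively. Since $(1+\eta)/\beta\le2\eta$, their sum is at most a constant
times
\[
\frac{\eta\|V\|_{\max}}\beta+\frac{1+\eta}{\beta^2}\sqrt{\frac{\log n}n}.
\]
This is the right side of \eqref{main}, and no constant depends on $k$. \qed

\subsection{Proof of Theorem \ref{thm:pair}}

We return to the original scale and begin with estimates that serve both tests.
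Let $W^\circ=W-\E W$ and $\tau=\|V_{K_0}\|_{\max}/\sqrt\theta$, so that
$\tau\le\mu/q\le\Delta_n$. For distinct $i,j\in\cM$ define
\[
Z_{ij}=S_{ij}^{-1/2}\sum_{l=1}^n(W^\circ_{il}-W^\circ_{jl})V_{K_0}(l),\qquad
\delta_{ij}=S_{ij}^{-1/2}D_{K_0}[V_{K_0}(i)-V_{K_0}(j)] .
\]
Take $t_k=d_k$ in \eqref{main} and multiply by
$d_k/\sqrt\theta=\sqrt n\,\beta_k$. The right side becomes
\[
\frac{\sqrt{\log n}}{\beta_k}+\Big(\frac{\sqrt K}{\beta_k}+\frac{K\log n}q\Big)
\Big(\mu+\frac{\sqrt{\log n}}{\beta_k}\Big)\lesssim\Delta_n,
\]
because $\sqrt{\log n}/\beta_k\le\Delta_n\le1\le\mu$ for large $n$. The matrix
$\E W$ is diagonal, so replacing $W$ by $W^\circ$ changes the standardized
linear term by $O(\tau)$. Using $\|S_{ij}^{-1/2}\|\lesssim\theta^{-1/2}$ and
$K_0=O(1)$, we conclude that w.h.p.
\begin{equation}\label{reduce}
\max_{i\ne j\in\cM}\Big|\sqrt{T_{ij}}-\|Z_{ij}+\delta_{ij}\|\Big|\lesssim\Delta_n .
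\end{equation}

The vector $Z_{ij}$ has identity covariance. It is a sum of independent
centered vectors of norm $O(\tau)$, one for each distinct entry in rows $i$ and
$j$ of $W$. Hence (F3) gives, uniformly in $i,j$,
\begin{equation}\label{BE}
\sup_x\big|\P(\|Z_{ij}\|^2\le x)-\P(\chi^2_{K_0}\le x)\big|\lesssim\tau .
\end{equation}

Next, compute $(e_i-e_j)^TH(e_i-e_j)$ from the two factorizations of $H$:
\begin{equation}\label{quad}
\big\|D^{1/2}[V(i)-V(j)]\big\|^2=\theta\,(\pi_i-\pi_j)^TP(\pi_i-\pi_j).
\end{equation}
Here $D$ is positive definite because $P$ is. Under $H_0$ it follows that
\begin{equation}\label{null}
\max_{i\ne j\in\cM}\|\delta_{ij}\|\lesssim c_{1n}\sqrt{d_1\lambda_1(P)} .
\end{equation}

In part (i), \eqref{reduce} and \eqref{null} give
$\sqrt{T_{ij}}=\|Z_{ij}\|+o_P(1)$. The claim follows from \eqref{BE}, since
$(\chi^2_{K_0})^{1/2}$ has a bounded density and $K_0$ is bounded.

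In part (ii), $H_a$ gives
$\|\pi_i-\pi_j\|^2=\|(\pi_i,\pi_j)(1,-1)^T\|^2\ge2c_{2n}^2$. By the assumption
in (ii) and \eqref{quad},
\[
\|\delta_{ij}\|^2\gtrsim\theta^{-1}\|D[V(i)-V(j)]\|^2
\ge2d_K\lambda_K(P)c_{2n}^2\to\infty .
\]
As $\E\|Z_{ij}\|^2=K_0$, the claim follows from \eqref{reduce}. \qed

\subsection{Proof of Theorem \ref{thm:group}}\label{sec:pfgroup}

We condition on $\cP$. All estimates below are uniform in the pairing. The
assumption on $m$ says that $m\tau\to0$.

For $\{i,j\}\in\cP$, write $Z_{ij}=Z_{ij}^{\rm out}+Z_{ij}^{\rm in}$, where the
two parts collect the terms with $l\notin\cM$ and $l\in\cM$. The vectors
$Z_{ij}^{\rm out}$ involve disjoint sets of edges, none of them inside $\cM$.
They are thus independent of each other and of the inner parts. Replace each
$Z_{ij}^{\rm in}$ by a copy, the copies being independent of one another and of
$W$, and call the resulting vectors $Z'_{ij}$. These are independent, and
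$Z'_{ij}$ has the same law as $Z_{ij}$.

Each coordinate of $Z_{ij}^{\rm in}$ is a sum of at most $2m$ independent
centered variables of size $O(\tau)$. By (F1), its $L^4$ norm is
$O(\sqrt m\,\tau)=o(m^{-1/2})$. Therefore
\[
\E\max_{\cP}\|Z_{ij}-Z'_{ij}\|^4\le\sum_{\cP}\E\|Z_{ij}-Z'_{ij}\|^4\lesssim m^{-1}.
\]
Let $T'=\max_{\cP}\|Z'_{ij}\|^2$. The last bound, \eqref{reduce}, \eqref{null}
and $m\le n$ give
\begin{equation}\label{couple}
\sqrt T-\sqrt{T'}=o_P\big((\log m)^{-1/2}\big).
\end{equation}

As $y\to\infty$,
$\P(\chi^2_k>y)=(1+o(1))(y/2)^{k/2-1}e^{-y/2}/\Gamma(k/2)$. For fixed $x$, this
formula, \eqref{BE} and $\tau=o(1/m)$ yield
\[
\P(\|Z'_{ij}\|^2>b_m+2x)=\frac{e^{-x}+o(1)}{m/2}
\]
uniformly over the $m/2$ pairs. By independence,
$\P(T'\le b_m+2x)\to\exp(-e^{-x})$. In particular $T'=O_P(\log m)$, so
\eqref{couple} implies $T-T'=o_P(1)$. Thus $(T-b_m)/2$ has the same limit. The
convergence is uniform in $x$ because the limiting distribution function is
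continuous. \qed

\section{Proof of Proposition \ref{prop} and additional technical details}

\subsection{Proof of Proposition \ref{prop}}\label{sec:pfprop}

Let $p=\log n$ and $\rho=\|u\|_\infty+\sqrt{p/n}$. For a symmetric matrix $W$
put
\[
y_r(W)=\frac{W^ru}{\max\{1,\|W\|\}^r},\qquad\text{so that }\|y_r(W)\|\le1 .
\]
With $B=1+e\{1+c_0(\sigma+1)\}$, we prove by induction on $r$ that
\begin{equation}\label{ind}
\big\|\,\|y_r(W)\|_\infty\big\|_{L^p}\le B^r\rho
\qquad\text{for every admissible }W .
\end{equation}
This suffices. By Markov's inequality, $\|y_r(W)\|_\infty$ exceeds
$(e^AB)^r\rho$ with probability at most $e^{-Arp}=n^{-Ar}$, and these
probabilities sum over $r\ge1$ to at most $2n^{-A}$.

The case $r=0$ is immediate. Let $r\ge1$, fix $i$, and let $W_{(i)}$ be $W$
with row and column $i$ set to zero. This matrix is admissible, is independent
of row $i$ of $W$, and satisfies $\|W_{(i)}\|\le\|W\|$. The entry $(W^ru)(i)$
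is the sum of $W_{i_0i_1}\cdots W_{i_{r-1}i_r}u(i_r)$ over all walks with
$i_0=i$. Grouping the walks by the time of their last visit to $i$ gives
\begin{equation}\label{lastexit}
(W^ru)(i)=(W^r)_{ii}\,u(i)
+\sum_{s=0}^{r-1}(W^{r-1-s})_{ii}\sum_{j\ne i}W_{ij}\,(W_{(i)}^su)(j).
\end{equation}
Since $|(W^l)_{ii}|\le\|W\|^l$ and $\|W_{(i)}\|\le\|W\|$, division by
$\max\{1,\|W\|\}^r$ yields
\[
|y_r(W)(i)|\le\rho+\sum_{s=0}^{r-1}|\xi_{i,s}|,\qquad
\xi_{i,s}=\sum_{j\ne i}W_{ij}\,y_s(W_{(i)})(j).
\]
Given $W_{(i)}$, the summands of $\xi_{i,s}$ are independent and centered.
Their total variance is at most $\sigma^2/n$, and each is bounded by
$\|y_s(W_{(i)})\|_\infty/q$. Apply (F1) conditionally and take the $L^p$ norm.
The induction hypothesis for $W_{(i)}$ and the inequality $p\le q$ give
\[
\|\xi_{i,s}\|_{L^p}\le c_0\Big(\sigma\sqrt{\frac pn}
+\frac pq\,\big\|\,\|y_s(W_{(i)})\|_\infty\big\|_{L^p}\Big)
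\le c_0(\sigma+1)B^s\rho .
\]
Finally, the $L^p$ norm of a maximum of $n$ variables is at most $n^{1/p}=e$
times the largest of their $L^p$ norms. Hence
\[
\big\|\,\|y_r(W)\|_\infty\big\|_{L^p}
\le e\rho\Big(1+c_0(\sigma+1)\sum_{s=0}^{r-1}B^s\Big)
\le\rho\,(B-1)\sum_{s=0}^{r-1}B^s\le B^r\rho ,
\]
which is \eqref{ind}. \qed

\subsection{The original choice of $t_k$}\label{sec:tk}

This section only confirms that the $t_k$ of \cite{RC} is allowed in Theorem
\ref{thm:main}. We work with $X/q$, so we need $t_k-d_k=O(1)$.

We first recall the definition. Let $s_{ij}=\E W_{ij}^2$ and
$R=\max_i\sum_js_{ij}=O(1)$. Let $\Upsilon(z)=\diag(M_1(z),\dots,M_n(z))$,
where
\[
-1/M_i(z)=z+\sum_js_{ij}M_j(z)
\]
and each $M_i$ is the Stieltjes transform of a probability measure on
$[-2\sqrt R,2\sqrt R]$ \cite[Theorem 2.1]{AEK}. In \cite{RC}, $t_k$ is the real
root $t$, with $\beta_k/(1+\epsilon_0/2)\le|t|\le(1+\epsilon_0/2)\beta_k$, of
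\[
d_k^{-1}+v_k^T\Upsilon v_k-v_k^T\Upsilon V_{-k}
\big(D_{-k}^{-1}+V_{-k}^T\Upsilon V_{-k}\big)^{-1}V_{-k}^T\Upsilon v_k=0 .
\]
Here $\Upsilon=\Upsilon(t)$, and the subscript $-k$ omits the $k$th eigenpair.

The left side is a Schur complement in $D^{-1}+V^T\Upsilon V$. Hence
$\det(I+H\Upsilon)=\det(I+DV^T\Upsilon V)=0$ at $t_k$, and the matrix
\[
H+\Upsilon^{-1}=H-t_kI-\diag\Big(\sum_js_{ij}M_j(t_k)\Big)_{i\in[n]}
\]
is singular. The last diagonal matrix has norm at most
$R/(|t_k|-2\sqrt R)=O(1/\beta_k)$. So $t_k$ is within $O(1/\beta_k)$ of an
eigenvalue of $H$. By the eigengap and the range of $|t_k|$, all eigenvalues
other than $d_k$ are at distance $\gtrsim\beta_k$ from $t_k$. Therefore
$t_k-d_k=O(1/\beta_k)$.

\subsection{An example for Remark \ref{rem}}\label{sec:K0}

Take two communities of $n/2$ pure nodes, with $\theta=1/2$, $P_{11}=P_{22}=1$
and $P_{12}=1/2$. Then $d_1=3n/8$, $d_2=n/8$, $\mu=1$, and all edge variances
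lie in $[3/16,1/4]$. Let $\cM$ lie in one community, with $m=2$ for the pair
test and $m=2\lfloor n^{1/4}\rfloor$ for the group test. The hypotheses for the
null limits, both here and in \cite{RC}, hold for $K_0=1$ and for $K_0=2$. We
now display $K_0$ as an argument.

For the pair test, choose $K_0=1$ exactly when $T_{ij}(1)\le1$. This event has
probability bounded away from zero. Given $K_0=1$, the statistic lies in
$[0,1]$, so it is not asymptotically $\chi_1^2$.

For the group test, let $U_k=\{T(k)-b_m(k)\}/2$. We claim that $U_1$ and $U_2$
are asymptotically independent. We have $Z_{ij}(1)=w_{ij}^TZ_{ij}(2)$ for a
deterministic unit vector $w_{ij}$. In Section \ref{sec:pfgroup} we may thus
take $Z'_{ij}(1)=w_{ij}^TZ'_{ij}(2)$. Fix $x_1,x_2$, and set $y_k=b_m(k)+2x_k$
and $h=(y_2-y_1)/2$. Then $h\to\infty$. For independent standard normal
variables $G_1,G_2$,
\[
\P(G_1^2>y_1,\ G_1^2+G_2^2>y_2)
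\le\P(G_1^2>y_1+h)+\P(G_1^2>y_1)\,\P(G_2^2>h)=o(1/m).
\]
By (F3), $Z'_{ij}(2)$ therefore falls outside the convex set
$\{z:(w_{ij}^Tz)^2\le y_1,\ \|z\|^2\le y_2\}$ with probability
$(e^{-x_1}+e^{-x_2}+o(1))/(m/2)$. Multiplying over the pairs and using
$T(k)-T'(k)=o_P(1)$ proves the claim.

Now choose $K_0=1$ if $U_1>0$, and $K_0=2$ otherwise. Then
\[
\P(U_{K_0}\le0)=\P(U_1\le0,\ U_2\le0)\to e^{-2},
\]
whereas the Gumbel limit would give $e^{-1}$. This example concerns only the
statements for an arbitrary random $K_0$. It does not involve the eigenvalue
thresholding rule that \cite{RC} recommends in practice.

\end{document}
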